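# Acyclic Faithful Decomposition of Sequential Functions Is Decidable without Given Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Schilling and Mortensen (2026) give conditions under which a feeding-faithful series of sequential transductions can be recovered from its composition, provided that the finite-state structure of every factor is known. This paper assumes neither the structures nor the number of factors. A rule may have arbitrary regular left contexts, and a finite inventory limits which changes one rule may make. We consider feeding-faithful series that are *acyclic*: no change bleeds itself, directly or through other changes. We prove that the existence of such a decomposition is PSPACE-complete and that a shortest one is computable. When each character is rewritten by at most one rule and each rule rewrites boundedly many characters, feeding-faithfulness alone gives a polynomial-time algorithm, with contexts returned as nondeterministic automata. For total transductions, both algorithms yield in-the-limit learners.

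**Keywords:** decomposition learning, rule ordering, faithfulness, sequential transductions, distance automata

## 1. Introduction

A generative phonology derives surface forms from underlying forms by ordered rewrite rules. Compiling the rules into one transducer is classical (Kaplan and Kay, 1994), and total subsequential transducers can be learned from examples (Oncina et al., 1993). The linguist, however, wants the rules. This calls for a converse to compilation: given a transducer, decide whether it is a series of rules, and find them.

Hua and Jardine (2021) solve such a problem for two local factors. Schilling and Mortensen (2026) treat arbitrarily many sequential factors under *feeding-faithfulness*, which forbids a rule to rewrite the output of an earlier change. Their algorithm must be told the number of factors and the finite-state structure of each, and it needs two further witnessing conditions. They leave the inference of structure open.

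We infer the structures, the number of rules and their order together. Without given structure, something must prevent the whole transduction from counting as one rule. We therefore fix an inventory of the sets of changes that a rule may make, the basic case being one change per rule. We drop both witnessing conditions and add one condition, *acyclicity* of bleeding, which is automatic when no two rules make the same change. For initial-empty sequential transductions, with insertion and deletion allowed, we prove the following.

1. The existence of an acyclic feeding-faithful decomposition, of any length, is decidable in polynomial space. If one exists, a shortest one is computable and has at most $2^{\mathrm{poly}}$ rules (Theorem 15).
2. The problem is PSPACE-hard, and some decomposable transducers with $O(k^2)$ states need $2^k$ single-change rules. These lower bounds hold with or without acyclicity (Theorem 17).
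3. If each character may be rewritten by only one rule, and each rule by assumption rewrites boundedly many characters, a feeding-faithful decomposition is found in polynomial time whenever one exists (Theorem 18).

The main idea is that the possible intermediate stages of a derivation are the closed sets of a closure operator. Rules can then be removed greedily, starting with the *last* one applied. Whether this removal ever finishes reduces to the limitedness of a distance automaton.

Several ingredients have precedents. Johnson (1984) discovers ordered rules from finite paradigms by working back from the last rule. Tracking the states consistent with an observation is standard in games of imperfect information (Reif, 1984). Blumensath et al. (2009) reduce boundedness of fixed points to limitedness, and recording positional choices in the input is a technique from cost automata (Colcombet and Löding, 2010).

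The classical decomposition theorems address other questions. Pipeline synthesis (Pnueli and Rosner, 1990) concerns a fixed number of letter-to-letter components. Krohn and Rhodes (1965) allow auxiliary alphabets and feeding, which would make our problem trivial: one could mark each change with a new character and then rewrite the marks. We know of no earlier decision procedure for faithful decomposition into unboundedly many rules.

Sections 2 and 3 give notation and the target class. Section 4 introduces the closure operator and Section 5 computes it. Sections 6, 7 and 8 prove the three results above. Section 9 discusses coverage and Section 10 concludes. Appendix A derives the learners.

## 2. Preliminaries

We follow the notation of Schilling and Mortensen (2026). The empty string is $\lambda$ and the prefix order is $\preceq$. A *transducer* over an alphabet $\Sigma$ is a deterministic, possibly partial automaton with states $Q$ and initial state $q_0$, in which every state accepts and every transition writes a string of $\Sigma^*$. There is no initial or final output. A *transduction* is a function computed by such a machine.

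The tail of $f$ after $u$ is defined by $f(uv)=f(u)f_u(v)$, and tails obey the composition rule $(f\circ g)_u=f_{g(u)}\circ g_u$. We call $f$ *faithful* to $v$ in the context $u$ if $f_{uv'}(\sigma)=\sigma$ for every prefix $v'\sigma$ of $v$.

A *series* is a list $f_1,\dots,f_n$ of total transductions, called *rules*. We write $f_{i:j}=f_i\circ\cdots\circ f_j$, which is the identity if $j<i$. Thus $f_n$ applies first and $f_1$ last. The series *decomposes* $F$ if $f_{1:n}$ agrees with $F$ on $\mathrm{dom}(F)$.

## 3. Conditions on the Target Class of Series

**Definition 1 (changes and types)** *A* change *is a pair $\sigma\to w$ with $\sigma\in\Sigma$ and $w\in\Sigma^*\setminus\{\sigma\}$. Its* focus *is $\sigma$. A transduction $f$* makes *this change if $f_u(\sigma)=w$ for some $u$. A* type *is a finite set of changes, and $f$ has type $A$ if every change it makes is in $A$. An* inventory *is a finite nonempty set of types. A series is* over *an inventory if each rule has one of its types.*

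A rule of type $\{\sigma\to w\}$ is called *elementary*. It is the rewrite rule $\sigma\to w\,/\,L\,\_\_$ for a regular language $L$.

**Definition 2 (feeding-faithfulness; Schilling and Mortensen, 2026)** *A series is* feeding-faithful *if, whenever $(f_i)_u(\sigma)=w\ne\sigma$, the transduction $f_{1:i-1}$ is faithful to $w$ in the context $f_i(u)$.*

In such a series each input character is rewritten at most once.

**Lemma 3** *In a feeding-faithful series, fix $u$ and $\sigma$ and let $y_i=(f_{i+1:n})_u(\sigma)$. Either every $y_i$ is $\sigma$, or there is a $j$ with the following properties:*

- *$y_i=\sigma$ for $i\ge j$, and $f_j$ makes the change $\sigma\to y_0$;*
- *for $i<j$, we have $y_i=y_0$, and $f_{1:i}$ is faithful to $y_0$ in the context $f_{i+1:n}(u)$.*

**Proof** Let $j$ be largest with $y_{j-1}\neq\sigma$. Then $f_{1:j-1}$ is faithful to $y_{j-1}$ in its context. In general, if $f_{1:i}$ is faithful to a string, so is $f_i$, because a change made by $f_i$ would survive in $f_{1:i}$. By the composition rule, $f_{1:i-1}$ is then faithful to the same string in the corresponding context. Downward induction on $i$ finishes the proof. ■

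A rule bleeds another if it removes an input to which the other would have applied (Kiparsky, 1968). We restrict only the case where both compete for the same character.

**Definition 4 (acyclicity)** *In a feeding-faithful decomposition of $F$, the change $\sigma\to w$* bleeds *the change $\sigma\to w'$ if there are $i$ and $u\sigma,v\sigma\in\mathrm{dom}(F)$ such that, for $g=f_{i+1:n}$ and $h=f_{1:i}$,*

$$g(u)=g(v),\qquad g_u(\sigma)=w,\qquad g_v(\sigma)=\sigma,\qquad h_{g(v)}(\sigma)=w'.$$

*The decomposition is* acyclic *if this relation has no cycle, including no loop. It* respects *a strict partial order $\rhd$ if $\alpha\rhd\beta$ whenever $\alpha$ bleeds $\beta$.*

By Lemma 3, if $\alpha$ bleeds $\beta$, then $F$ makes both changes, and some rule making $\alpha$ applies before some rule making $\beta$. So a decomposition is acyclic exactly when it respects a linear order on the changes of $F$. It is always acyclic if no two rules make the same change.

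## 4. Closed Sets of Events

Fix $F$, let $C$ be the set of changes it makes, and fix a strict partial order $\rhd$ on $C$. We treat changes as additional letters and put $\Gamma=\Sigma\sqcup C$. Two morphisms $\mathrm{in},\mathrm{out}:\Gamma^*\to\Sigma^*$ fix the characters of $\Sigma$ and send $\sigma\to w$ to $\sigma$ and to $w$ respectively.

The *transcript* $\tau_F(u)$ is obtained from $u$ by replacing each character that $F$ rewrites with the change it undergoes. Let $T$ be the prefix-closed language of all transcripts of $F$. We call a prefix-closed language *coherent* if $\mathrm{in}$ is injective on it. Equivalently, it never contains $xa$ and $xa'$ for distinct letters with $\mathrm{in}(a)=\mathrm{in}(a')$. The transcripts of any transduction form a coherent language.

An *event* is a word $t\alpha\in T$ with $\alpha\in C$. It names one occurrence of a change. Let $E$ be the set of events, and $E(A)$ the set of those ending in a letter of $A$.

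For $S\subseteq E$ and $t\in T$, let $t^S$ be the result of carrying out the events of $S$ in $t$. That is, $\lambda^S=\lambda$, and $(ta)^S$ equals $t^S\mathrm{out}(a)$ if $ta\in S$ and $t^Sa$ otherwise. Let $P(S)$ be the set of prefixes of the words $t^S$.

The next definition lists the reasons for which an event can no longer be postponed once the events of $S$ have been carried out.

**Definition 5 (closed sets)** *A set $S\subseteq E$ is* closed *if it contains every event $s\beta$ for which one of the following holds.*

- **(C1)** *$s^S\,\mathrm{in}(\beta)\preceq t^S$ for some $t\in T$.*
- **(C2)** *$s^S=t^S$ for some event $t\alpha$ with $\alpha\ne\beta$, $\mathrm{in}(\alpha)=\mathrm{in}(\beta)$ and not $\alpha\rhd\beta$.*
- **(C3)** *$s^S=t^S$ for some $t\beta\in S$.*

A *policy* $Z$ assigns a set of changes to each word of $\Gamma^*$. It defines a map $\varphi_Z$ on $\Gamma^*$ by $\varphi_Z(\lambda)=\lambda$ and

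$$\varphi_Z(ta)=\begin{cases}\varphi_Z(t)\,\mathrm{out}(a)&\text{if }a\in Z(\varphi_Z(t)),\\ \varphi_Z(t)\,a&\text{otherwise.}\end{cases}$$

This map preserves $\preceq$, and $\varphi_Z(xw)=\varphi_Z(x)w$ for $w\in\Sigma^*$. We say that $Z$ *describes* $S$ if, for every event, $t\alpha\in S\iff\alpha\in Z(t^S)$. By (C3), a closed set $S$ is described by $Z(x)=\{\alpha : t\alpha\in S\text{ and }t^S=x\text{ for some }t\}$.

**Lemma 6** *If $S\subseteq S'$ and $Z$ describes $S'$, then $\varphi_Z(t^S)=t^{S'}$ for all $t\in T$.*

**Proof** Induct on $t$. If $a\in\Sigma$ or $ta\in S$, appending $a$ to $t$ appends $\mathrm{out}(a)$ to both sides. Otherwise $(ta)^S=t^Sa$, and $\varphi_Z$ rewrites the last letter exactly when $a\in Z(t^{S'})$, that is, when $ta\in S'$. ■

**Lemma 7** *Every intersection of closed sets is closed. If $S$ is closed, then $P(S)$ is coherent.*

**Proof** Let $S$ be an intersection of closed sets, and let $S'$ be one of them. If a premise of Definition 5 holds for $S$, applying the map of Lemma 6 shows that it holds for $S'$. Hence $s\beta$ belongs to every such $S'$, and so to $S$.

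Now let $S$ be closed and $x\beta\in P(S)$ with $\beta\in C$. Then $x=s^S$ for an event $s\beta\notin S$. By (C1), $x\,\mathrm{in}(\beta)\notin P(S)$. If $x\alpha\in P(S)$ for another change with the same focus, then (C2) gives $\alpha\rhd\beta$, and symmetrically $\beta\rhd\alpha$, which is impossible. ■

Since $E$ is closed, every $S\subseteq E$ has a least closed superset $\mathrm{cl}(S)$.

A *schedule* is a list of types $A_1,\dots,A_n$. A *chain* for it is a sequence $E=S_0\supseteq\cdots\supseteq S_n=\emptyset$ with $S_{i-1}\setminus S_i\subseteq E(A_i)$. The next two lemmas translate between series and chains.

**Lemma 8** *A feeding-faithful decomposition of $F$ in which $f_i$ has type $A_i$ yields a chain with*

$$\tau_F(u)^{S_i}=\tau_{f_{1:i}}(f_{i+1:n}(u))\qquad(u\in\mathrm{dom}(F)).\tag{1}$$

*Each $P(S_i)$ is coherent and each $S_i$ obeys (C1). If the decomposition respects $\rhd$, each $S_i$ is closed.*

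**Proof** Let $S_i$ consist of the events $\tau_F(u\sigma)$ with $(f_{i+1:n})_u(\sigma)\ne\sigma$. Lemma 3 shows that this is a chain and gives (1) one character at a time. So $P(S_i)$ consists of transcripts of $f_{1:i}$ and is coherent.

Write $S=S_i$ and take an event $s\beta\notin S$. Then $s^S\beta\in P(S)$, so coherence excludes the premise of (C1). Let $t\alpha$ be an event with $t^S=s^S$ and $\mathrm{in}(\alpha)=\mathrm{in}(\beta)$. If $t\alpha\notin S$, coherence gives $\alpha=\beta$. If $t\alpha\in S$, then $\alpha$ bleeds $\beta$, so when $\rhd$ is respected we have $\alpha\rhd\beta$, and in particular $\alpha\ne\beta$. Neither case meets the premise of (C2) or (C3). ■

**Lemma 9** *A chain of regular closed sets effectively yields a feeding-faithful decomposition that respects $\rhd$. Its rule $f_i$ has type $A_i$ and makes the change $\alpha$ exactly in the contexts*

$$L_{i,\alpha}=\{\mathrm{in}(s^{S_i}) : s\alpha\in S_{i-1}\setminus S_i\}.\tag{2}$$

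**Proof** The map $t\mapsto t^{S_i}$ is finite-state, so the languages (2) are regular. By coherence of $P(S_i)$, they are disjoint for distinct changes with the same focus. They therefore define a total transduction $f_i$.

Run $f_i$ on $\mathrm{in}(t^{S_i})$. By coherence, it copies every position where $t^{S_i}$ has a character of $\Sigma$. Any other position comes from an event $s\alpha\notin S_i$. Again by coherence, that position is rewritten exactly when $s^{S_i}=r^{S_i}$ for some $r\alpha\in S_{i-1}\setminus S_i$, and it then becomes $\mathrm{out}(\alpha)$. By Lemma 6 and (C3) for $S_{i-1}$, this happens exactly when $s\alpha\in S_{i-1}$. So the output is $\mathrm{in}(t^{S_{i-1}})$, and the series maps $\mathrm{in}(t)$ to $\mathrm{out}(t)$.

By (2), every change made by $f_i$ occurs in such a run. Its output consists of characters of $\Sigma$ at all later stages, so later rules copy it. The series is thus feeding-faithful.

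Finally, if $\alpha$ bleeds $\beta$, there are events $t\alpha\in S_i$ and $s\beta\notin S_i$ with $\mathrm{in}(s^{S_i})=\mathrm{in}(t^{S_i})$. Coherence gives $s^{S_i}=t^{S_i}$. Then (C3) gives $\alpha\neq\beta$ and (C2) gives $\alpha\rhd\beta$. ■

**Example 1** Let $F$ make $\alpha=(\mathtt a\to\mathtt c)$ immediately after an input $\mathtt b$, and $\beta=(\mathtt b\to\mathtt c)$ immediately after an input $\mathtt a$. Consider the events $e_1=\mathtt a\beta$, $e_2=\mathtt a\beta\alpha$, $e_3=\mathtt a\beta\alpha\beta$, and so on. Nothing is rewritten just after an input $\mathtt c$, so (C1) says that $e_j\in S$ implies $e_{j+1}\in S$. An elementary rule cannot carry out both, so $e_{j+1}$ needs a strictly earlier rule than $e_j$. Hence this very local $F$ has no feeding-faithful decomposition into elementary rules.

## 5. Inferring a Series of Rules from a Schedule

Given a schedule, we assign to the last rule every event that it can take, and repeat:

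$$D_0=E,\qquad D_i=\mathrm{cl}\big(D_{i-1}\setminus E(A_i)\big).$$

Since $D_{i-1}$ is closed, $D_i\subseteq D_{i-1}$. These sets are defined by comparing infinitely many transcripts. We now show that an automaton reading a single transcript computes them.

View the transducer for $F$ as a partial deterministic automaton for $T$, with transition function $\delta:Q\times\Gamma\to Q$. Write $\delta(t)$ for the state reached on $t$. A *configuration* is a pair $(q,y)$, where $y$ is $\lambda$ or a suffix of the output of a change in $C$. It stands for state $q$ with $y$ still to be written, and we identify $(q,\lambda)$ with $q$. Let $R$ be the set of all configurations together with $C$. For $K\subseteq R$ and $a\in\Gamma$, put

$$K\cdot a=\{\delta(q,a):q\in K\cap Q\}\cup\{(q,y):(q,ay)\in K\}.$$

Call $K$ *saturated* if it obeys the following two rules, and let $\mathrm{sat}(K)$ be the least saturated superset of $K$.

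- **(S1)** If $q,\alpha\in K$ and $\delta(q,\alpha)$ is defined, then $(\delta(q,\alpha),\mathrm{out}(\alpha))\in K$.
- **(S2)** If $a\in\Gamma$ and $\beta\in C$ satisfy $K\cdot a\ne\emptyset$, $a\ne\beta$, $\mathrm{in}(a)=\mathrm{in}(\beta)$ and not $a\rhd\beta$, then $\beta\in K$.

We define sets $K_i(x)\subseteq R$ for all $x\in\Gamma^*$. Let $\varphi_i$ be the map of the policy $x\mapsto K_i(x)\cap C$, and abbreviate $K_i[t]=K_i(\varphi_i(t))$ and $\bar A_i=C\setminus A_i$. Put $K_0(x)=R$ and, for $i\ge1$,

$$K_i(\lambda)=\mathrm{sat}\big(\{q_0\}\cup(K_{i-1}[\lambda]\cap\bar A_i)\big),\qquad K_i(xa)=\mathrm{sat}\big(K_i(x)\cdot a\,\cup\,(K_{i-1}[xa]\cap\bar A_i)\big).$$

**Lemma 10** *For $i\ge1$, $t\in\Gamma^*$ and $a\in\Gamma$:*

1. *$K_{i-1}[t]\cap\bar A_i\subseteq K_i[t]\subseteq K_{i-1}[t]$.*
2. *$K_i[ta]$ is the least saturated set that contains $K_i[t]\cdot a$, contains $K_{i-1}[ta]\cap\bar A_i$, and, if $a\in K_i[t]$, contains $K_i[t\,\mathrm{out}(a)]$.*

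**Proof** If $\alpha\in K_i(x)$, then applying (S1) and reading $\mathrm{out}(\alpha)$ shows $K_i(x)\cdot\alpha\subseteq K_i(x\,\mathrm{out}(\alpha))$. Together with the definition, this gives, for all $i\ge0$,

$$K_i[t]\cdot a\subseteq K_i[ta].\tag{3}$$

Since $K_{i-1}[x]$ is saturated, induction on $x$ using (3) gives $K_i(x)\subseteq K_{i-1}[x]$.

Next we show $\varphi_{i-1}(\varphi_i(t))=\varphi_{i-1}(t)$ by induction on $t$. If this holds for $t$, then

$$K_i[t]\subseteq K_{i-1}[\varphi_i(t)]=K_{i-1}[t].$$

So a next letter rewritten by $\varphi_i$ is also rewritten by $\varphi_{i-1}$, and any other next letter is treated alike on both sides. This completes the induction. Part 1 follows from the display and the definition of $K_i$.

If $a\notin K_i[t]$, then $\varphi_i(ta)=\varphi_i(t)a$, and part 2 is the definition of $K_i(\varphi_i(t)a)$. Otherwise $K_i[ta]=K_i[t\,\mathrm{out}(a)]$. This set is saturated, and it contains the other two sets by (3) and part 1. ■

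**Lemma 11** *$D_i=\{t\alpha\in E:\alpha\in K_i[t]\}$.*

**Proof** Induct on $i$, the case $i=0$ being trivial. Write $D=D_i$ and let $S$ be the right-hand side. Then $t^S=\varphi_i(t)$ on $T$, and the policy of $K_i$ describes $S$.

*$D\subseteq S$.* By Lemma 10, $S$ contains $D_{i-1}\setminus E(A_i)$, so it suffices to show that $S$ is closed. Condition (C3) holds because a policy describes $S$. By (3), $\delta(t)\in K_i(t^S)$ for every $t\in T$, so (S2) gives (C2).

For (C1), suppose $x\sigma\preceq t^S$ with $\sigma\in\Sigma$. Saturation creates configurations only from configurations. If $K_i(x)\cdot\sigma$ were empty, $K_i(t^S)$ would therefore contain none, although it contains $\delta(t)$. So (S2) applies with $a=\sigma$ and gives (C1).

*$S\subseteq D$.* We prove two claims for $x\in P(S)$.

- (a) If $(q,y)\in K_i(x)$, then some $t\in T$ has $\delta(t)=q$ and $t^D=xy$.
- (b) If $\beta\in K_i(x)\cap C$, then every event $s\beta$ with $s^D=x$ is in $D$.

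Induct on $|x|$ and then on the order in which elements enter $K_i(x)$. The element $q_0\in K_i(\lambda)$ is witnessed by $t=\lambda$. There are four other ways to enter.

*The element lies in $K_i(x')\cdot a$, where $x=x'a$.* If it comes from $(q,ay)$, keep the same witness. Otherwise it is $\delta(q,a)$, where $q$ has a witness $t$ with $t^D=x'$. Then $ta$ is a witness provided that $ta\notin D$, which is clear for $a\in\Sigma$. Suppose $a\in C$. Since $x'a$ is a prefix of an output of $\varphi_i$, we have $\varphi_i(x')=x'$ and $a\notin K_i(x')$. Lemma 6 gives $t^S=\varphi_i(t^D)=x'$. So $ta\notin S$, and hence $ta\notin D$.

*The element is $\beta\in K_{i-1}[x]\cap\bar A_i$.* If $s\beta$ is an event with $s^D=x$, Lemma 6 gives $s^{D_{i-1}}=\varphi_{i-1}(x)$. So $s\beta\in D_{i-1}\setminus E(A_i)\subseteq D$.

*The element comes from $q$ and $\alpha$ by (S1).* Let $t$ witness $q$. By (b), $t\alpha\in D$, so $t\alpha$ witnesses the new configuration.

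*The element $\beta$ comes from a letter $a$ by (S2).* If $a\in\Sigma$, then (a) gives $xa\in P(D)$, and (C1) proves (b). If $a\in C$, then (a) gives an event $ta$ with $t^D=x$, and (C2) proves (b).

Now induct along a transcript. If $t^D=t^S$ and $t\alpha\in S$, then (b) gives $t\alpha\in D$. Since also $D\subseteq S$, the two sets agree on every event of the transcript. ■

**Theorem 12 (greedy decomposition)** *For a schedule $A_1,\dots,A_n$ and an order $\rhd$, the following are equivalent.*

1. *$F$ has a feeding-faithful decomposition respecting $\rhd$ in which $f_i$ has type $A_i$.*
2. *The schedule has a chain of closed sets.*
3. *$D_n=\emptyset$.*

*These conditions are decidable, and a decomposition is computable when they hold.*

**Proof** Lemma 8 gives $1\Rightarrow2$. For a chain of closed sets, $D_{i-1}\subseteq S_{i-1}$ implies $D_{i-1}\setminus E(A_i)\subseteq S_i$, and so $D_i\subseteq S_i$. This gives $2\Rightarrow3$.

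By Lemma 10, the tuple $(K_1[ta],\dots,K_n[ta])$ is computable from $a$ and the tuple for $t$. This is immediate for $a\in\Sigma$, and for $a\in C$ one first reads $\mathrm{out}(a)$. So by Lemma 11 the sets $D_i$ are effectively regular. If $D_n=\emptyset$ they form a chain, and Lemma 9 gives $3\Rightarrow1$. ■

## 6. Inferring a Series of Unknown Length

Let the inventory be $\{A_1,\dots,A_m\}$, and define $D_i$ and $K_i$ from the periodic schedule $A_{i+m}=A_i$. Any schedule over the inventory is a subsequence of this one, and a chain can be padded by repeating its sets. So $F$ has a feeding-faithful decomposition over the inventory that respects $\rhd$ if and only if some $D_n$ is empty.

The sets $D_n$ need not become empty, so we need to know when to stop. A *distance automaton* is a nondeterministic finite automaton whose transitions weigh 0 or 1. The *distance* of an accepted word is the least weight of an accepting run.

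**Theorem 13 (Hashiguchi, 2000; Leung and Podolskiy, 2004)** *If a distance automaton has $s$ states and the distances of its accepted words are bounded, then they are at most $2^{7s^3}$, whatever the alphabet.*

Both papers prove sharper bounds, but this one suffices.

**Lemma 14** *From the transducer and the inventory one can compute a number $n_0$, of polynomially many bits, such that for every order $\rhd$, if some $D_n$ is empty then $D_{n_0}$ is empty.*

**Proof** Fix a change $\alpha$ and consider an event $t\alpha$ with $t=a_1\cdots a_p$.

*Clauses.* We group certain strings, called *sites*, into blocks. Block 0 consists of $\lambda$, which is its *end*. Block $l\ge1$ contains its end $a_1\cdots a_l$. If $a_l$ is a change, it also contains $a_1\cdots a_{l-1}y$ for each nonempty prefix $y$ of $\mathrm{out}(a_l)$.

A *variable* is a triple $(z,r,j)$ with $z$ a site, $r\in R$ and $1\le j\le m$. It *holds in round* $N\ge1$ if $r\in K_{(N-1)m+j}[z]$, and every variable holds in round 0. By Lemma 10, a variable that holds in one round holds in all earlier rounds. Let $\mathrm{val}(X)\le\infty$ be the supremum of the rounds in which $X$ holds. For $X_*=(t,\alpha,m)$, Lemma 11 says

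$$t\alpha\in D_{Nm}\iff\mathrm{val}(X_*)\ge N.\tag{4}$$

Part 2 of Lemma 10, the definition of $K_i(\lambda)$, and rules (S1) and (S2) are Horn clauses on the variables. The variables holding in round $N\geq1$ are exactly those derivable from these clauses. All premises refer to round $N$, with one exception: the clause deriving $(z,\beta,1)$ from $(z,\beta,m)$, for $\beta\in\bar A_1$, takes its premise from round $N-1$. Call that premise *delayed*.

The clauses do not depend on $N$. Those with head in block $l\geq 1$ are determined by $a_l$, and their premises lie in block $l$ or at the end of block $l-1$.

*Selections.* A *selection* chooses at most one clause for each head. It defines a graph with an edge from each head to each premise of its chosen clause. We require every cycle of this graph to contain a delayed edge. The *cost* of $X$ is the least number of delayed edges on a path from $X$ to a variable with no chosen clause, or $\infty$ if there is no such path. We claim

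$$\mathrm{val}(X)\ge N\iff\text{some selection gives }X\text{ cost at least }N.\tag{5}$$

Suppose $X$ has cost at least $N\ge1$. Then it has a chosen clause, whose undelayed premises cost at least $N$ and whose delayed premise, if any, costs at least $N-1$. Induction on $N$, and then along the acyclic graph of undelayed edges, shows that $X$ holds in round $N$.

Conversely, put $v(Y)=\min(\mathrm{val}(Y),N)$. For each $Y$ with $v(Y)\ge1$, choose a clause that first derives $Y$ in round $v(Y)$. Along an undelayed edge $v$ does not decrease, and if it stays equal then the premise was derived earlier in the same round. So these edges form no cycle. Along a delayed edge $v$ falls by at most one, and variables with no chosen clause have $v=0$. Hence the cost of $X$ is at least $v(X)$. This proves (5).

*The automaton.* Encode $t$ and a selection as a word with one letter per block, listed from block $p$ down to block 0. The letter for block $l$ records $a_l$, or a start mark if $l=0$, together with the clauses chosen in the block. No edge leads to a later block, so the condition on cycles is just a restriction on this finite alphabet.

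A path from $X_*$ passes through consecutive blocks and enters each at its end. A distance automaton guesses such a path. Its state stores either the pair $(r,j)$ at which the path enters the current block, or a flag saying that the path has reached a variable with no chosen clause. A transition exists when the block contains a suitable path segment. It weighs 0 if some such segment has no delayed edge, and 1 otherwise. Once the flag is set, all weights are 0. The automaton also runs $\delta$ backwards to check that $t\alpha\in T$. This takes at most $s=|Q|(m|R|+1)+1$ states.

The automaton accepts exactly the encodings in which $X_*$ has finite cost. Let $b$ be the largest possible number of variables in a block. Path segments may be taken simple, so

$$\text{distance}\le\text{cost}\le b\cdot\text{distance}.$$

Suppose $D_{Nm}=\emptyset$ for some $N$. By (4) and (5), every encoding has cost below $N$. So every encoding is accepted and the distances are bounded. By Theorem 13, every cost is at most $b\,2^{7s^3}$. This holds for each $\alpha$, so (4) and (5) give $D_{n_0}=\emptyset$ for $n_0=m(b\,2^{7s^3}+1)$. ■

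**Theorem 15 (decidability)** *Given a transducer for $F$ and an inventory, it is decidable in polynomial space whether $F$ has an acyclic feeding-faithful decomposition over the inventory. If it does, it has one with at most $n_0$ rules, and Algorithm 1 computes a shortest such decomposition.*

**Proof** By Theorem 12 and Lemma 14, a decomposition exists exactly when $D_{n_0}=\emptyset$ for some linear order $\rhd$. This gives the bound and the correctness of Algorithm 1.

For the space bound, try each order in turn. To test $D_{n_0}\ne\emptyset$, guess an event $t\alpha$ one letter at a time. The sets $K_i[t]$ decrease with $i$, so it is enough to store $\delta(t)$ and, for each $r\in R$, the largest $i\le n_0$ with $r\in K_i[t]$, written in binary.

To process a letter, run through $i=1,\dots,n_0$. By Lemma 10, the sets $K_i[z]$ at the sites of the new block are computed from $K_i[t]$ and the sets $K_{i-1}[z]$ at those sites, after which the latter can be discarded. Accept when $t\alpha\in T$ and $\alpha\in K_{n_0}[t]$. This uses nondeterministic polynomial space, and Savitch's theorem applies. ■

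**Algorithm 1:** Finding a shortest acyclic feeding-faithful decomposition.

**Data:** a transducer for $F$ and an inventory
**for** $n\leftarrow0,1,\dots,n_0$ **do**
  **for** each schedule of length $n$ over the inventory and each linear order on $C$ **do**
    **if** $D_n=\emptyset$ **then return** the rules (2) of the chain $D_0,\dots,D_n$;
**return** "none";

## 7. Lower Bounds

Let $M$ be a complete deterministic automaton over an alphabet $\Delta$, let $\pi$ be a partial map from its states to $\Delta$, and let $k\ge1$. Position $j$ of a word $d_1d_2\cdots$ is *correct* if $j>k$ and $\pi$ maps the state reached on $d_1\cdots d_{j-k}$ to $d_j$. Let $\ell\le\infty$ be the supremum, over all words, of the number of consecutive correct positions.

**Lemma 16** *For fixed $\Delta$, one can construct in time polynomial in $k$ and $|M|$ a total transducer with $O(k|M|)$ states and the following properties. Every feeding-faithful decomposition of it into elementary rules has at least $\ell/k-2$ rules. If $\ell<\infty$, it has an acyclic such decomposition.*

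**Proof** We first define a partial $F$. Add characters $\mathtt a,\mathtt b,\mathtt c$ to $\Delta$. Let $\gamma_j$ be the change $\mathtt a\to\mathtt c$ if $\lceil j/k\rceil$ is odd, and $\mathtt b\to\mathtt c$ otherwise. For $x=d_1\cdots d_p$ put

$$e(x)=d_1\gamma_1\cdots d_p\gamma_p,$$

and, if position $p$ is correct,

$$e'(x)=e(d_1\cdots d_{p-k-1})\;d_{p-k}\,\mathtt c\cdots d_{p-1}\,\mathtt c\;d_p\,\mathrm{in}(\gamma_p).$$

The prefixes of these words form a coherent language $T$. An automaton recognizes it by running $M$ and counting modulo $2k$. At the first $\mathtt c$ it stores the prediction of $\pi$ and counts to the end. So $T$ is the transcript language of a transducer of the stated size.

The events are the words $e(x)$ with $x\ne\lambda$. An event is determined by its characters from $\Delta$, so (C2) and (C3) impose nothing. The character $\mathtt a$ or $\mathtt b$ occurs in $t^S$ only as its last letter, and only when $t=e'(x)$ for some $x$. Thus (C1) says precisely:

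> If position $p$ of $x$ is correct and $S$ contains the events at positions $p-k,\dots,p-1$ of $x$, then $e(x)\in S$.

*Lower bound.* A *group* is a maximal interval of positions with the same $\gamma_j$, so it has length $k$. Take a word with $r$ consecutive groups of correct positions, numbered $1,\dots,r$, and take the chain of Lemma 8. We claim that for $i<r$, the set $S_i$ contains the events of groups $i+1,\dots,r$. This is true for $i=0$. The events of $S_{i-1}\setminus S_i$ all end in the same change, so $S_i$ keeps all of group $i$ or all of group $i+1$. By (C1) it then keeps every later group up to $r$. Hence $n\ge r$. Any $\ell'$ consecutive positions include at least $\ell'/k-2$ whole groups, which gives the bound.

*Upper bound.* Suppose $\ell<\infty$, and let $c(x)$ be the number of consecutive correct positions at the end of $x$. Give $e(x)$ the rank $2c(x)+1$ if its last change has focus $\mathtt a$, and $2c(x)+2$ otherwise. The event at a correct position has a higher rank than the preceding event. So the sets $S_i$ of events with rank above $i$ are closed, and they form a chain for a schedule of elementary types.

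*Totality.* Add a character $\#$. At the first undefined transition, write $\#$ in place of the character read, and copy the remaining input. A decomposition of this total transduction also decomposes $F$, so the lower bound persists.

For the upper bound, put each new change $\sigma\to\#$ above the old changes in $\rhd$, and add all new events to each $S_i$. These sets stay closed. Indeed, (C2) asks nothing of an old event by the choice of $\rhd$, and (C1) asks nothing new because $t^S$ has $\#$ where $t$ leaves the old $T$.

Extend the chain by removing the new events one change at a time. For these last sets, $s^S=s$ for every event $s\beta$, and every word of $P(S)$ without the character $\#$ is a transcript. So they are closed by coherence of the transcripts. Theorem 12 now gives the decomposition. ■

**Theorem 17 (hardness)** *For total transducers over a fixed alphabet and elementary rules, the existence of a feeding-faithful decomposition is PSPACE-hard, and the existence of an acyclic one is PSPACE-complete. For each $k\ge2$, some such transducer with $O(k^2)$ states has an acyclic feeding-faithful decomposition, but no feeding-faithful decomposition with fewer than $2^k$ rules.*

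**Proof** Fix a deterministic linear-bounded machine with a PSPACE-complete language that accepts only with its head on the leftmost cell. Given an input, let $k+1$ be the length of a configuration. Cut words into *rows* of length $k+1$, each with two tracks. One track holds a configuration. The other holds a counter, least significant digit first, in a fixed base large enough to count all configurations.

Define the successor of a row as follows. If its first cell carries the accepting state, the successor is the initial configuration with counter zero. Otherwise, apply the machine's local update rule, extended arbitrarily to malformed configurations, and increment the counter. On overflow the last cell of the successor is undefined.

A cell of the successor is known once the same cell of the current row and the position after it have been read, which is $k$ positions in advance. So an automaton $M$ can predict it. This automaton stores its position in the row, the last three letters, the carry and the acceptance flag.

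If the machine accepts, the successors of the initial row repeat forever, so $\ell=\infty$. If it does not, any sequence of successive rows resets at most once, since a reset starts the true computation. The counter then bounds the length of the sequence, so $\ell<\infty$. By Lemma 16, decomposability of either kind is equivalent to non-acceptance. This proves hardness, and Theorem 15 gives completeness.

For the last claim, keep only a binary counter. Then $|M|=O(k)$ and $(2^{k+1}-1)(k+1)\le\ell<\infty$, so $\ell/k-2\ge2^k$. ■

## 8. Efficiently Inferring Rules with Distinct Foci

The hard instances rewrite one character in many different rules. Call a series *$r$-separated* if each character is rewritten by at most one rule and each rule rewrites at most $r$ distinct characters. No inventory or order $\rhd$ is needed in this case.

Let $\Sigma_F$ be the set of foci of $C$. For $B\subseteq\Sigma_F$, let $E_B$ be the set of events whose last change has its focus in $B$. Call $B$ *good* if $P(E_B)$ is coherent.

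**Theorem 18** *For fixed $r$, Algorithm 2 runs in time polynomial in the size of the transducer for $F$. It returns an $r$-separated feeding-faithful decomposition whenever one exists, with contexts given by nondeterministic automata. Moreover, for every such decomposition, after discarding rules that change nothing in derivations from $\mathrm{dom}(F)$, some run returns a series with the same intermediate forms on $\mathrm{dom}(F)$.*

**Proof** Take $\rhd$ empty. If $E_B$ is closed, then $B$ is good by Lemma 7. Conversely, let $B$ be good and take an event $s\beta\notin E_B$. Every event with the same focus also lies outside $E_B$. This excludes the premise of (C3), and coherence excludes those of (C1) and (C2). So $B$ is good exactly when $E_B$ is closed. In particular, intersections of good sets are good.

By Lemma 8, an $r$-separated feeding-faithful decomposition has a chain $E_{B_0},\dots,E_{B_n}$ in which $\Sigma_F=B_0\supseteq\cdots\supseteq B_n=\emptyset$ are good and each step removes at most $r$ characters. By Lemma 9, every such sequence yields an $r$-separated feeding-faithful decomposition. By (1), the sequence determines all intermediate forms. Deleting repeated sets gives a run of the algorithm, which proves the last claim.

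Suppose such a sequence exists and the algorithm has reached a good set $B\ne\emptyset$. The sets $B\cap B_i$ are good and descend from $B$ to $\emptyset$ in steps of at most $r$. The first one that differs from $B$ is an available move. So no choice leads to a dead end.

The map $t\mapsto t^{E_B}$ is a morphism. Hence $P(E_B)$ and the contexts (2) have nondeterministic automata of polynomial size. Coherence is tested by searching the pairs of states reachable on a common word. The algorithm makes $O(|\Sigma_F|^{r+1})$ such tests. ■

**Algorithm 2:** Finding an $r$-separated feeding-faithful decomposition.

**Data:** a transducer for $F$
$B\leftarrow\Sigma_F$;
**while** $B\ne\emptyset$ **do**
  choose a good $B'\subsetneq B$ with $|B\setminus B'|\le r$, or **return** "none" if there is none;
  record the rule (2) for the step from $E_B$ to $E_{B'}$;
  $B\leftarrow B'$;
**return** the recorded rules as $f_1,f_2,\dots$;

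## 9. Empirical Coverage

Acyclicity constrains only rules that compete for the same character. It does not restrict rules that create or destroy each other's contexts. It also permits a segment to undergo competing changes, as long as their precedence is consistent across the grammar.

The remaining limitations are shared with Schilling and Mortensen (2026). No rule may rewrite the output of an earlier change, and right-hand contexts are covered only when their sequential encodings satisfy the conditions.

Without given structure, a composition need not determine its rules. Independent rules can be exchanged, and a rule is unconstrained on strings that it never receives. Algorithm 1 resolves this ambiguity by choosing a shortest series. For $r$-separated series, the proof of Theorem 18 shows that the grouping and order of the foci determine every intermediate form. All complexity bounds refer to the transducer for the composition, which may be much larger than the rules.

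## 10. Conclusion

For acyclic feeding-faithful series over a finite inventory, decomposition needs no prior knowledge of finite-state structure or of the number of rules. Existence is PSPACE-complete and a shortest series is computable. For $r$-separated series with fixed $r$, the problem takes polynomial time.

We have not settled whether feeding-faithful decomposability is decidable without acyclicity, where Theorem 17 gives only PSPACE-hardness. In that setting the time at which a change is made can itself carry information to later rules, and our closure argument does not apply. Two-sided contexts are a second open direction.

## Appendix A. The Learning Result

We obtain learners in the sense of Gold (1967) as Schilling and Mortensen (2026) do, by first learning the composition. OSTIA runs in polynomial time and identifies the minimal onward transducer of any total subsequential function in the limit (Oncina et al., 1993).

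**Corollary 19** *Fix an inventory. From input–output pairs of a total transduction $F$, a learner converges to a shortest acyclic feeding-faithful decomposition of $F$ over the inventory if one exists, and to "none" otherwise. For fixed $r$, a learner running in time polynomial in the sample converges to an $r$-separated feeding-faithful decomposition if one exists. Neither learner needs more data than OSTIA needs for $F$.*

**Proof** The longest common prefix of $F(u\Sigma^*)$ is $F(u)$. So the minimal onward transducer of $F$ has no initial or final output, and it is a transducer in our sense. Run OSTIA on the sample. If its conjecture is not such a transducer, answer "none". Otherwise number its states canonically and run Algorithm 1 or Algorithm 2, breaking ties in a fixed way. Once OSTIA has converged the answer is constant, and it is correct by Theorem 15 or Theorem 18. ■
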